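\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsthm,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\dist[1]{\langle#1\rangle}
\newcommand\bp{\mathbf{p}}
\newcommand\bn{\mathbf{n}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}

\title{Fractional Binarization Trees and Random Number Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A binarization turns the rolls of a loaded die with $m$ faces,
symbol by symbol, into several coin sequences that are processed separately.
Pae showed that the coins of a binary tree yield unbiased bits at the entropy
rate of the die, whatever its distribution. We determine all collections of
coins that do so when the bits extracted from each coin may be hashed to a
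shorter string, and a set of inputs of vanishing probability may be discarded.
They are the collections that carry a {\em fractional tree}, a solution of a
small linear program, and they need not contain any tree. For these, every
asymptotically optimal binary extracting procedure can be used, the output is
exactly unbiased, and the additional loss is $O(\log n)$ bits in $n$ rolls.
The hashes and the discarded set are obtained nonconstructively. For any other
collection, no procedures that each see only their own coin sequence attain
the entropy for all dice, even with approximately unbiased output. In
particular, $m-1$ coins are necessary, and binary trees are the only solutions
with $m-1$ coins. The main tools are fractional versions of the leaf entropy
theorem and the structure lemma.
\end{abstract}

\section{Introduction}
An $m$-{\em extracting\/} procedure converts $n$ independent rolls of a die
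with $m$ faces into unbiased bits, without knowledge of the distribution
$\bp=\dist{p_0,\dots,p_{m-1}}$. The first such procedure is von Neumann's
rule for a coin, which replaces $01$ by $0$ and $10$ by $1$ and drops equal
pairs~\cite{vonneumann}. The procedures of Elias~\cite{elias} and
Peres~\cite{peres} are {\em asymptotically optimal}: their expected number of
output bits per input symbol tends to the entropy of the source.

Zhou and Bruck~\cite{zhou-bruck} showed how to use any procedure for coins on
a die. They split the rolls into coin sequences along the binary expansions of
the faces, extract bits from each sequence, and concatenate the results.
Pae~\cite{pae16} proved that every binary tree with $m$ leaves gives such a
splitting, and that it is {\em complete}, in the sense that it preserves
asymptotic optimality. Trees were later used to design Peres-style
recursions~\cite{pae18}, and Garivier~\cite{garivier} recently bounded the loss
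of Peres's procedure on a tree. These results rest on the fact that the coin
sequences of a tree are independent once the number of occurrences of each
face is given.

Dependent sequences can also be turned into nearly independent bits by hashing
them separately, provided that the output lengths obey bounds given by their
joint entropies~\cite{muramatsu,wullschleger,yassaee}. For an unknown die
this does not settle the matter. A coin sequence shows its own bias, but not
how it depends on the other coins. Each coin has to choose its output length
from what it sees, and these choices must be both safe and lossless for every
$\bp$.

In this paper we find exactly when this can be done. As an example, take a die
with three faces and let coin $X_a$ tell whether the roll is $a$:
\begin{equation}\label{eq:example}
\begin{array}{c|c|c|c}
\hline
X&X_0&X_1&X_2\\
\hline
0&1&0&0\\
1&0&1&0\\
2&0&0&1\\
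\hline
\end{array}
\end{equation}
Any two of these coins determine the third, and no subcollection comes from a
binary tree with three leaves. Now let a coin that sees $k$ ones in $n$ tosses
hash its extracted bits down to slightly fewer than $k\log(n/k)$ bits. The
three rates $p_a\log(1/p_a)$ add up to $H(\bp)$, and we will see that the three
outputs are jointly almost uniform. They become exactly uniform after a
vanishing fraction of the inputs is discarded. On the other hand, no procedures
for $X_0$ and $X_1$ alone attain $H(\bp)$ for every die, although these two
coins determine all the rolls.

The general criterion is the existence of a {\em fractional tree}. In a binary
tree, each face is joined to the root by a path. In a fractional tree, it is
joined to the root by a unit flow. Our main result, Theorem~\ref{thm:main},
replaces the sufficient condition of Pae's theorem by this necessary and
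sufficient one. Its direct part uses two operations that binary trees do not
need: hashing, which is done on each coin separately, and rare discarding,
which depends on the whole input. Its converse allows procedures designed for
the given coins and asks only for approximate uniformity. It implies that
binary trees use the smallest possible number of coins, and that nothing else
does.

\section{Extracting Procedures and Binarization}
\subsection{Extracting Procedures}
Let $A=\{0,\dots,m-1\}$, where $m\ge2$ is fixed, and let $x=x_1\dots x_n$ be
independent rolls of a die $\bp$. We write $\lambda$ for the empty string and
$*$ for concatenation, and $\log$ has base 2. For a real vector
$u=(u_a)_{a\in A}$ and $B\subseteq A$, let $u(B)=\sum_{a\in B}u_a$. Entropy is
extended to nonnegative vectors by
\[
H(u)=\sum_{a:\,u_a>0}u_a\log\frac{u(A)}{u_a}.
\]
The same notation is used for pairs, and $h(\alpha)=H(1-\alpha,\alpha)$.

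\begin{definition}[\cite{peres,pae16}]
A function $f\colon A^*\to\{0,1\}^*$ is an {\em $m$-extracting procedure} if,
for every $n$ and $\bp$, the probability $\Pr(f(x)=z)$ depends on $z$ only
through its length. It is {\em asymptotically optimal} if
$\E|f(x)|=nH(\bp)+o(n)$ for every $\bp$.
\end{definition}

For $\bn=(n_0,\dots,n_{m-1})$ with sum $n$, the {\em equiprobable set}
$S_\bn$ consists of the strings in which each face $a$ occurs $n_a$ times.
There are at most $(n+1)^m$ such sets, and~\cite[Ch.~11]{cover-thomas}
\begin{equation}\label{eq:types}
(n+1)^{-m}\,2^{H(\bn)}\le|S_\bn|\le2^{H(\bn)}.
\end{equation}

\begin{lemma}[{\cite{pae15}; \cite[Lemma 4]{pae16}}]\label{lemma:extracting}
A function is an extracting procedure if and only if, in each equiprobable
set, bit strings of equal length have equally many preimages.
\end{lemma}

Thus a 2-extracting procedure $\Psi$ satisfies, for every bit string $v$,
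\begin{equation}\label{eq:fiber}
|\{y\in S_{(l,k)}\mid\Psi(y)=v\}|\le2^{H(l,k)-|v|}.
\end{equation}
In particular, $|\Psi(y)|\le|y|$.

\subsection{Binarization}
Let $\Phi=(\Phi_1,\dots,\Phi_M)$ be a collection of functions
$\Phi_i\colon A\to\{0,1,\lambda\}$, called {\em components} or {\em coins},
and let $\Phi_i(x)=\Phi_i(x_1)*\dots*\Phi_i(x_n)$. Put
\[
A_{i0}=\Phi_i^{-1}(0),\qquad A_{i1}=\Phi_i^{-1}(1),\qquad
A_i=A_{i0}\cup A_{i1}.
\]
We assume throughout that $A_{i0}$ and $A_{i1}$ are nonempty, since otherwise
$\Phi_i(x)$ only repeats one symbol. Let $l_i$ and $k_i$ be the numbers of
zeros and ones in $\Phi_i(x)$. Coin $i$ is tossed with probability
$P_i=\bp(A_i)$ at each roll. Given its length, $\Phi_i(x)$ is a sequence of
independent tosses with bias $\alpha_i=\bp(A_{i1})/P_i$, where we set
$\alpha_i=0$ if $P_i=0$.

A {\em binarization tree} is a binary tree whose leaves are the $m$ faces.
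Each of its $m-1$ internal nodes defines a component, with $A_{i0}$ and
$A_{i1}$ the leaves of its left and right subtrees. Pae's
theorem~\cite[Theorem 6]{pae16} says that, for these components and any
2-extracting $\Psi$, the map
$x\mapsto\Psi(\Phi_1(x))*\dots*\Psi(\Phi_{m-1}(x))$ is $m$-extracting, that it
remains so if components are omitted, and that the full map is asymptotically
optimal if $\Psi$ is.

We extend this construction as follows. A {\em hash} is any function
$g(l,k,v)$, of two counts and a bit string $v$, whose value is a bit string of
length at most $|v|$. Given $\Psi$, hashes $g_1,\dots,g_M$, and a set
$D\subseteq A^*$ of {\em discarded} inputs, let
\begin{equation}\label{eq:scheme}
\Psi'(x)=\begin{cases}
g_1\bigl(l_1,k_1,\Psi(\Phi_1(x))\bigr)*\dots*
g_M\bigl(l_M,k_M,\Psi(\Phi_M(x))\bigr),&x\notin D,\\
\lambda,&x\in D.
\end{cases}
\end{equation}
The $i$th factor is a function of $\Phi_i(x)$ alone. Neither the hashes nor
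$D$ may depend on $\bp$.

\begin{definition}
The collection $\Phi$ is {\em almost complete} if, for every asymptotically
optimal 2-extracting procedure $\Psi$, the hashes and $D$ can be chosen so that
$\Psi'$ is $m$-extracting and asymptotically optimal, and $\Pr(x\in D)\to0$ for
every die.
\end{definition}

A complete binarization in the sense of \cite{pae16} is the case
$g_i(l,k,v)=v$ and $D=\emptyset$.

\subsection{Fractional Trees}
Regard the nonempty subsets of $A$ as the vertices of a directed graph. Each
component $i$ contributes two {\em branches} $(i,0)$ and $(i,1)$, where $(i,b)$
goes from $A_i$ to $A_{ib}$. The graph is acyclic, because sets shrink along
branches. Below, $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0
otherwise.

\begin{definition}
A {\em fractional tree} on $\Phi$ is a family of weights $w_{ib}\ge0$ such
that, for every face $a$, the branches $(i,b)$ with $a\in A_{ib}$ carry a unit
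flow from $A$ to $\{a\}$. That is, whenever $a\in B\subseteq A$,
\begin{equation}\label{eq:flow}
\sum_{(i,b):\,A_i=B,\ a\in A_{ib}}w_{ib}\;-\sum_{(i,b):\,A_{ib}=B}w_{ib}
\;=\;[B=A]-[B=\{a\}].
\end{equation}
If such weights exist, we say that $\Phi$ {\em carries} a fractional tree.
\end{definition}

Only $O(mM)$ of these equations are nontrivial, so the condition can be tested
in polynomial time by linear programming. Each weight is at most 1, since it
is part of a unit flow in an acyclic graph. A binarization tree, with all
weights 1, is a fractional tree.

\begin{theorem}\label{thm:main}
For a collection $\Phi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi$ carries a fractional tree.
\item[(b)] $\Phi$ is almost complete.
\item[(c)] There are functions $\psi_i\colon\{0,1\}^*\to\{0,1\}^*$ with
$|\psi_i(y)|\le|y|$ such that, for every die with all $p_a>0$, the string
$Z_n=\psi_1(\Phi_1(x))*\dots*\psi_M(\Phi_M(x))$ has expected length
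$nH(\bp)+o(n)$ and entropy $nH(\bp)+o(n)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:fewest}
If $\Phi$ satisfies these conditions, then $M\ge m-1$. Equality holds if and
only if $\Phi$ consists of the components of a binarization tree.
\end{corollary}

The direct part has a quantitative form, in which $\Psi$ need not be optimal.
Let
\[
L_i(n)=nP_ih(\alpha_i)-\E|\Psi(\Phi_i(x))|
\]
be the loss of $\Psi$ on coin $i$.

\begin{theorem}\label{thm:loss}
Suppose that $\Phi$ carries a fractional tree. For every 2-extracting
procedure $\Psi$ and every $d\ge1$, there are hashes and a set $D$ such that
$\Psi'$ is $m$-extracting and, for each fixed die,
\[
\Pr(x\in D)=O(n^{-d}),\qquad
\E|\Psi'(x)|\ge nH(\bp)-\sum_{i=1}^ML_i(n)-O(\log n).
\]
The procedure remains $m$-extracting if some factors of \eqref{eq:scheme} are
omitted.
\end{theorem}

For Elias's procedure $L_i(n)=O(\log n)$, so the total loss is $O(\log n)$.

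The proofs use three tools. Given weights $w_{ib}\ge0$, define the {\em share}
of coin $i$, for real $l,k\ge0$, by
\begin{equation}\label{eq:share}
F_i(l,k)=w_{i0}\,l\log\frac{l+k}{l}+w_{i1}\,k\log\frac{l+k}{k},
\end{equation}
where a term with a zero denominator is 0. For a fractional tree,
$0\le F_i(l,k)\le H(l,k)$. For a binarization tree $F_i=H$, and the first tool
is then the classical leaf entropy theorem~\cite{massey}.

\begin{theorem}[Fractional Leaf Entropy Theorem]\label{thm:entropy}
For a fractional tree and any nonnegative vector $u$,
\[
H(u)=\sum_{i=1}^MF_i\bigl(u(A_{i0}),u(A_{i1})\bigr).
\]
\end{theorem}

Pae's structure lemma identifies an equiprobable set with the product of its
images under the components of a tree. Dependent coins admit no such product.
What remains true is that, once some coin sequences are fixed, the shares of
the other coins bound the number of possible inputs.

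\begin{lemma}[Fractional Structure Lemma]\label{lemma:structure}
For a fractional tree, an equiprobable set $S_\bn$, a set
$I\subseteq\{1,\dots,M\}$, and bit strings $y_i$, $i\in I$,
\[
\bigl|\{x\in S_\bn\mid\Phi_i(x)=y_i\text{ for all }i\in I\}\bigr|
\le\prod_{i\notin I}2^{F_i(l_i,k_i)},
\]
where $l_i=\bn(A_{i0})$ and $k_i=\bn(A_{i1})$.
\end{lemma}

The third tool says that the entropy cannot be shared among the coins unless
there is a fractional tree.

\begin{lemma}[Rate Lemma]\label{lemma:rate}
Let $r_1,\dots,r_M$ be measurable functions on $(0,1)$ with $0\le r_i\le h$
almost everywhere. If $\sum_iP_i\,r_i(\alpha_i)=H(\bp)$ for almost every die
$\bp$, then $\Phi$ carries a fractional tree.
\end{lemma}

The first two tools are proved in Section~\ref{sec:structure}, and the third
in Section~\ref{sec:rate}. We also need Janson's inequality~\cite{janson}.
Take finitely many independent events and a finite index set $\Omega$. For each
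$x\in\Omega$, let $E_x$ be the intersection of a nonempty subfamily of these
events. Let $Y$ be the number of indices $x$ for which $E_x$ occurs, and let
$\mu=\E Y$. Let $\Delta$ be the sum of $\Pr(E_x\cap E_{x'})$ over all ordered
pairs, including $x=x'$, whose subfamilies meet. Then, for
$0\le\varepsilon\le1$,
\begin{equation}\label{eq:janson}
\Pr\bigl(Y\le(1-\varepsilon)\mu\bigr)\le
\exp\bigl(-\varepsilon^2\mu^2/(2\Delta)\bigr).
\end{equation}
We estimate $\Delta$ by sorting the pairs according to the coins on which they
agree, as is usual in the separate hashing of dependent
sources~\cite{wullschleger,yassaee}.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $c=2(m+M+3d+2)$. Choose all the values $g_i(l,k,v)$ independently, each
uniform among the bit strings of length
\begin{equation}\label{eq:length}
\max\bigl\{0,\ \lfloor\,|v|-H(l,k)+F_i(l,k)-c\log(l+k+1)\rfloor\bigr\}.
\end{equation}
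This length is at most $|v|$.

Fix $n$ and put $\varepsilon=(n+1)^{-d}$. Divide each $S_\bn$ into at most
$(n+1)^M$ {\em cells}, according to the lengths $e_i=|\Psi(\Phi_i(x))|$. On a
cell $\Omega$, the numbers $l_i,k_i,e_i$ are constant, and hence so is the
length $\ell_i$ of the $i$th hash value. Call $\Omega$ {\em good} if
$|\Omega|\ge(n+1)^{-M-d}|S_\bn|$ and each $l_i+k_i$ is either 0 or at least
$\sqrt n$.

Consider a good cell for which $J=\{i\mid\ell_i>0\}$ is nonempty. Abbreviate
$H_i=H(l_i,k_i)$, $F_i=F_i(l_i,k_i)$, and $\ell_I=\sum_{i\in I}\ell_i$. For
$i\in J$ we have $l_i+k_i+1\ge\sqrt{n+1}$, so \eqref{eq:length} gives
\[
2^{H_i-F_i-e_i}\le2^{-\ell_i}(n+1)^{-c/2}.
\]
Let $I\subseteq J$ be nonempty, and prescribe the values $\Psi(\Phi_i(x))$ for
$i\in I$. By \eqref{eq:fiber}, this leaves at most $2^{H_i-e_i}$ choices for
each such $\Phi_i(x)$. By Lemma~\ref{lemma:structure},
Theorem~\ref{thm:entropy}, and \eqref{eq:types}, the number of $x\in\Omega$
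with the prescribed values is at most
\begin{align}
\prod_{i\in I}2^{H_i-e_i}\prod_{i\notin I}2^{F_i}
&=2^{H(\bn)}\prod_{i\in I}2^{H_i-F_i-e_i}\notag\\
&\le(n+1)^{m+M+d-c/2}\,|\Omega|\,2^{-\ell_I}
=(n+1)^{-2d-2}\,|\Omega|\,2^{-\ell_I}.\label{eq:count}
\end{align}

Fix a target $z=(z_i)_{i\in J}$ with $|z_i|=\ell_i$, and let $Y_z$ be the number
of $x\in\Omega$ whose hash values are $z$. Its mean is
$\mu=|\Omega|2^{-\ell_J}$. The event $E_x$ that $x$ is counted is an
intersection of $|J|$ of the independent events $\{g_i(l_i,k_i,v)=z_i\}$. If
$I$ is the set of $i\in J$ with $\Psi(\Phi_i(x))=\Psi(\Phi_i(x'))$, then
$\Pr(E_x\cap E_{x'})=2^{-2\ell_J+\ell_I}$. Summing over $x$, nonempty $I$, and
$x'$, we obtain from \eqref{eq:count} that
\begin{equation}\label{eq:delta}
\Delta\le2^M(n+1)^{-2d-2}\mu^2.
\end{equation}
So, by \eqref{eq:janson},
\[
\Pr\bigl(Y_z\le(1-\varepsilon)\mu\bigr)\le\exp\bigl(-(n+1)^2/2^{M+1}\bigr).
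\]
There are at most $(n+1)^{m+M}2^{Mn}$ pairs of a cell and a target, and the
resulting union bound is summable in $n$. By the Borel--Cantelli lemma, we can
fix the hashes and an $n_*$ so that $Y_z>(1-\varepsilon)\mu$ for all
$n\ge n_*$, all good cells, and all targets. This holds trivially when $J$ is
empty.

For $n\ge n_*$, keep exactly $\lceil(1-\varepsilon)\mu\rceil$ inputs for each
target in each good cell. Put all other inputs into $D$. On the inputs kept in
a cell, the tuple of hash values is exactly uniform on
$\prod_i\{0,1\}^{\ell_i}$. By Lemma~\ref{lemma:extracting}, $\Psi'$ is
$m$-extracting, with or without some of its factors.

The inputs discarded from good cells have total probability at most
$\varepsilon$, and so do the cells that are too small to be good. For a fixed
die, the event $0<l_i+k_i<\sqrt n$ has probability zero if $P_i=0$, and
exponentially small probability otherwise. Hence $\Pr(x\in D)=O(n^{-d})$.

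Finally, \eqref{eq:length} and Theorem~\ref{thm:entropy} give
\[
\sum_i\ell_i\ge H(\bn)-\sum_i(H_i-e_i)-M\bigl(c\log(n+1)+1\bigr).
\]
Take expectations. The conditional entropy of $x$ given its counts is
$\E\log|S_\bn|$, so $\E H(\bn)\ge\E\log|S_\bn|\ge nH(\bp)-m\log(n+1)$. By
concavity, $\E H_i\le nP_ih(\alpha_i)$, so $\E(H_i-e_i)\le L_i(n)$. Discarding
costs at most $Mn\Pr(x\in D)=O(1)$ bits in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). An asymptotically optimal $\Psi$ loses $o(N)$ bits on $N$
tosses of a fixed coin, and $|\Phi_i(x)|\le n$. So $L_i(n)=o(n)$, and
Theorem~\ref{thm:loss} applies.

(b)$\Rightarrow$(c). Take Elias's procedure for $\Psi$, and let $\psi_i$ give
the $i$th factor of \eqref{eq:scheme}. Then $Z_n=\Psi'(x)$ outside $D$, and
$|Z_n|\le Mn$, so $\E|Z_n|=nH(\bp)+o(n)$. Since $\Psi'(x)$ is uniform given its
length, and is determined by $Z_n$ and one more bit,
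\[
nH(\bp)\ge H(Z_n)\ge H(\Psi'(x))-1\ge\E|\Psi'(x)|-1=nH(\bp)-o(n).
\]

(c)$\Rightarrow$(a). Let all $p_a>0$, and put $b_i(n)=\E|\psi_i(\Phi_i(x))|$.
A random bit string of length at most $n$ has entropy at most its expected
length plus $\log(n+1)$. Also $H(\Phi_i(x))\le nP_ih(\alpha_i)+\log(n+1)$.
Therefore
\[
H(Z_n)\le nP_ih(\alpha_i)+\sum_{j\ne i}b_j(n)+M\log(n+1),
\]
and (c) yields
\begin{equation}\label{eq:rates}
\sum_ib_i(n)=nH(\bp)+o(n),\qquad b_i(n)\le nP_ih(\alpha_i)+o(n).
\end{equation}

The individual rates $b_i(n)/n$ need not converge, so we average them. Let
$\rho_i(\tau,\alpha)=e^{-\tau}\E|\psi_i(y)|$, where $y$ consists of a Poisson
number, with mean $e^\tau$, of tosses with bias $\alpha$. This function is
continuous and takes values in $[0,1]$. If the number of rolls is Poisson with
mean $e^\tau$, then $|\Phi_i(x)|$ is Poisson with mean $P_ie^\tau$. Averaging
\eqref{eq:rates} over the number of rolls gives
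\[
\lim_{\tau\to\infty}\sum_iP_i\,\rho_i(\tau+\ln P_i,\alpha_i)=H(\bp),\qquad
\limsup_{\tau\to\infty}\rho_i(\tau,\alpha)\le h(\alpha).
\]
The second relation holds for every $\alpha\in(0,1)$, because every such
$\alpha$ is the bias of coin $i$ for some positive die. Let
$r_i^T(\alpha)=T^{-1}\int_0^T\rho_i(\tau,\alpha)\,d\tau$. A fixed shift of
$\tau$ changes this average by $O(1/T)$, so
\begin{equation}\label{eq:averaged}
\lim_{T\to\infty}\sum_iP_i\,r_i^T(\alpha_i)=H(\bp),\qquad
\limsup_{T\to\infty}r_i^T(\alpha)\le h(\alpha).
\end{equation}

The vectors $r^T=(r_1^T,\dots,r_M^T)$ are bounded in $L^2(0,1)^M$. By weak
compactness and Mazur's lemma, there are finite convex combinations of
$\{r^T\mid T\ge j\}$ that converge in $L^2$, as $j\to\infty$, to some
$(r_1,\dots,r_M)$. A subsequence converges almost everywhere. These convex
combinations also satisfy \eqref{eq:averaged}, and the preimage of a null set
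under $\bp\mapsto\alpha_i$ is null. Hence $r_1,\dots,r_M$ satisfy the
hypotheses of Lemma~\ref{lemma:rate}, and (a) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fewest}]
Take a fractional tree. For each face $a$ there is a path of branches from $A$
to $\{a\}$. For a positive die, $p_a$ is the product of the ratios
$\bp(A_{ib})/\bp(A_i)$ along this path, and each ratio is $\alpha_i$ or
$1-\alpha_i$. So the map $\bp\mapsto(\alpha_1,\dots,\alpha_M)$ has a polynomial
left inverse. Its derivative therefore has rank $m-1$, and $M\ge m-1$.

Suppose that $M=m-1$. Then the image of this map is open. Let $B$, with
$|B|\ge2$, be either $A$ or the end of a branch of positive weight. Let $W>0$
be the total weight entering $B$, with $W=1$ for $B=A$. Multiplying
\eqref{eq:flow} by $p_a/\bp(B)$ and summing over $a\in B$ gives
\[
\sum_{i:\,A_i=B}\bigl(w_{i0}(1-\alpha_i)+w_{i1}\alpha_i\bigr)=W.
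\]
This holds on an open set of $(\alpha_1,\dots,\alpha_M)$. Hence $w_{i0}=w_{i1}$
for all these $i$, and the common value is positive for at least one of them.
Starting from $A$, split each set by such a component until only singletons
remain. This builds a binarization tree from $m-1$ different components, that
is, from all of $\Phi$. Conversely, a binarization tree has $m-1$ components.
\end{proof}

\section{Examples}
\subsection{Indicator Coins}
For each face $a$, let $\Phi_a(x)=[x=a]$ for $x\in A$, as in
\eqref{eq:example}. The weights $w_{a1}=1$ and $w_{a0}=0$ form a fractional
tree, in which each face is reached in one step. The share of coin $a$ is
$n_a\log(n/n_a)$, and Theorem~\ref{thm:entropy} reduces to the definition of
entropy. Thus the indicator coins are almost complete.

For $m\ge3$ they contain no binarization tree, because every such tree has a
component with $|A_i|=2$. Moreover, their outputs have to be shortened. For a
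positive die, an optimal $\Psi$ produces $\sum_ah(p_a)>H(\bp)$ bits per roll
from them.

The same weights apply to any rooted tree with leaf set $A$ in which every
internal node has at least two children. For each edge from $B$ to $C$, take
the coin that is 1 on $C$, 0 on $B\setminus C$, and $\lambda$ elsewhere. So
trees of arbitrary degree give almost complete collections of {\em binary}
coins.

\subsection{A Pentagon}
Nonintegral weights can be necessary. Let $m=5$, with addition modulo 5, and
take the ten components
\[
\Phi_a(x)=\begin{cases}1,&x\in\{a,a+1\},\\0,&\text{otherwise,}\end{cases}
\qquad
\Phi'_a(x)=\begin{cases}0,&x=a,\\1,&x=a+1,\\\lambda,&\text{otherwise.}\end{cases}
\]
No branch leaves a set of three faces, so the branches entering such sets must
have weight 0. If $w_a$ is the weight from $A$ to $\{a,a+1\}$, then
\eqref{eq:flow} at $B=A$ reads $w_{a-1}+w_a=1$. On a cycle of odd length, the
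only solution is $w_a=1/2$. Giving weight $1/2$ to both branches of each
$\Phi'_a$ completes the unique fractional tree on this collection.

\subsection{Invertible Collections That Are Not Almost Complete}
In each of the following collections, the coin sequences together determine
$x$, but there is no fractional tree.
\begin{enumerate}
\item The coins $X_0$ and $X_1$ of \eqref{eq:example}. No branch enters
$\{2\}$.
\item The $j$ binary digits of a die with $2^j$ faces, $j\ge2$. No branch
enters a singleton.
\item For $m\ge3$, one coin for each pair $a<a'$, with values 0 on $a$, 1 on
$a'$, and $\lambda$ elsewhere. No branch leaves $A$.
\end{enumerate}
By Theorem~\ref{thm:main}, even condition (c) fails for them.

\section{The Fractional Structure Lemma}\label{sec:structure}
We first prove the entropy identity, in a form that also serves the converse.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
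For arbitrary weights, let $\delta(B,a)$ be the left side of \eqref{eq:flow}
minus the right side. For a positive vector $u$, expand the factors $u(A_{ib})$
in front of the logarithms in \eqref{eq:share}:
\[
\sum_iF_i\bigl(u(A_{i0}),u(A_{i1})\bigr)
=\sum_au_a\sum_{(i,b):\,a\in A_{ib}}w_{ib}
\bigl(\log u(A_i)-\log u(A_{ib})\bigr).
\]
Subtracting $H(u)=\sum_au_a(\log u(A)-\log u_a)$ and collecting logarithms
gives
\begin{equation}\label{eq:defect}
\sum_iF_i\bigl(u(A_{i0}),u(A_{i1})\bigr)-H(u)
=\sum_{\emptyset\ne B\subseteq A}
\Bigl(\sum_{a\in B}\delta(B,a)u_a\Bigr)\log u(B).
\end{equation}
For a fractional tree the right side is zero. The identity extends to
nonnegative $u$ by continuity.
\end{proof}

Pae observed that the structure lemma for trees implies the leaf entropy
theorem~\cite{pae16}. We argue in the other direction, and apply the entropy
identity to the conditional distribution of each roll. Counting by the chain
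rule is a standard method; see, for example, \cite{radhakrishnan}, and see
\cite{madiman-tetali} for its use with fractional partitions.

\begin{proof}[Proof of Lemma~\ref{lemma:structure}]
Let $Q$ be the set to be counted. We may assume that it is nonempty. Draw $x$
uniformly from $Q$, and let $q_t$ be the conditional distribution of $x_t$ given
$x_1\dots x_{t-1}$. By the chain rule and Theorem~\ref{thm:entropy},
\begin{equation}\label{eq:chain}
\log|Q|=\sum_{t=1}^n\E H(q_t)
=\sum_{i=1}^M\sum_{t=1}^n\E F_i\bigl(q_t(A_{i0}),q_t(A_{i1})\bigr).
\end{equation}

Let $i\in I$. The string $\Phi_i(x_1\dots x_{t-1})$ is a prefix of $y_i$, so the
past determines the next bit of coin $i$, if there is one. It need not
determine when that bit appears. Still, at least one of $q_t(A_{i0})$ and
$q_t(A_{i1})$ is zero. Since $F_i(l,0)=F_i(0,k)=0$, coin $i$ contributes nothing
to \eqref{eq:chain}.

Let $i\notin I$. The function $F_i$ is homogeneous of degree one, and it is
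concave by the log-sum inequality, because the weights are nonnegative. Every
string of $Q$ has the counts $\bn$, so $\sum_t\E q_t(A_{ib})=\bn(A_{ib})$. By
Jensen's inequality, coin $i$ contributes at most $F_i(l_i,k_i)$.
\end{proof}

\section{The Rate Lemma}\label{sec:rate}
The hypothesis of the rate lemma is a functional equation in $M$ unknown
functions. We eliminate all but one of them by differentiation, a method that
goes back to Abel (see \cite{aczel}). We need the following standard fact.

\begin{lemma}\label{lemma:logs}
Let $c_B$ be a polynomial in $u$ for each nonempty $B\subseteq A$. If
$\sum_Bc_B(u)\log u(B)$ is a rational function on the positive orthant, then
every $c_B$ is zero.
\end{lemma}
\begin{proof}
No two of the linear forms $u(B)$ are proportional. On a generic line through
the orthant, they are therefore nonconstant affine functions with distinct
zeros. Continue the identity analytically, in the parameter of the line, once
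around the zero of $u(B)$. The sum changes by a nonzero constant multiple of
$c_B$, and the rational function does not change. So $c_B$ vanishes on generic
lines.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:rate}]
Put $G_i(s,t)=(s+t)\,r_i(t/(s+t))$. By homogeneity, for almost every positive
vector $u$,
\begin{equation}\label{eq:functional}
\sum_iG_i\bigl(u(A_{i0}),u(A_{i1})\bigr)=u(A)\log u(A)-\sum_au_a\log u_a.
\end{equation}
If several components have the same unordered pair $\{A_{i0},A_{i1}\}$, combine
their terms into one of them and give the others weight 0. We may thus assume
that these pairs are distinct, with the weaker bound $0\le r_i\le Mh$.

{\em Step 1: a differential equation for $G_i$.} Fix $i$, and let
$V_i\subseteq\mathbb{R}^m$ be the plane spanned by the indicator vectors
$\one_{A_{i0}}$ and $\one_{A_{i1}}$. Every other term of \eqref{eq:functional}
depends on $u$ only through its orthogonal projection on a subspace $V$. Here
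$V$ is either $V_j$ for some $j\ne i$, or the line spanned by $\one_A$ or by
some $\one_{\{a\}}$.

A vector of $V_i$ with two different nonzero coefficients determines the pair
$\{A_{i0},A_{i1}\}$ and is not a multiple of an indicator vector. So it is not
in $V$. The subspace $V\cap V_i$ therefore lies in one of the three lines
spanned by $\one_{A_{i0}}$, $\one_{A_{i1}}$, and $\one_{A_i}$. A linear
functional on $V_i$ that vanishes on $V\cap V_i$ extends to one on
$\mathbb{R}^m$ that vanishes on $V$. Hence there is a vector $\xi\perp V$ with
\[
\bigl(\xi(A_{i0}),\xi(A_{i1})\bigr)\in\{(0,1),\ (1,0),\ (1,-1)\}.
\]
Differentiation in the direction $\xi$ annihilates the term belonging to $V$,
and acts on $G_i$ as $\partial_t$, $\partial_s$, or $\partial_s-\partial_t$.

Apply one such derivative for each of the other terms of
\eqref{eq:functional}, in the sense of distributions. The linear map
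$u\mapsto(u(A_{i0}),u(A_{i1}))$ takes the positive orthant onto the positive
quadrant. After further differentiation if necessary, we obtain on this
quadrant
\begin{equation}\label{eq:pde}
\partial_s^K\,\partial_t^K\,(\partial_s-\partial_t)^K\,G_i=0,\qquad K=M+m.
\end{equation}

{\em Step 2: its homogeneous solutions.} Write $G_i(s,t)=sf(z)$ with $z=t/s$.
For every $j$,
\[
\partial_t\bigl(s^jf(z)\bigr)=s^{j-1}f'(z),\qquad
\partial_s\bigl(s^jf(z)\bigr)=s^{j-1}\bigl(jf(z)-zf'(z)\bigr).
\]
So \eqref{eq:pde} is a linear ordinary differential equation of order $3K$ for
$f$, with polynomial coefficients and leading coefficient $z^K(1+z)^K$. This
coefficient has no zero on $(0,\infty)$. Hence all distribution solutions there
are classical~\cite[Sec.~3.1]{hormander}, and they form a space of dimension
$3K$. Consider the functions
\begin{gather*}
s,\quad t,\qquad t^js^{1-j},\quad s^jt^{1-j},\quad t^j(s+t)^{1-j}
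\qquad(2\le j\le K-1),\\
s\log\frac{s}{s+t},\quad t\log\frac{s}{s+t},\quad
s\log\frac{t}{s+t},\quad t\log\frac{t}{s+t}.
\end{gather*}
All are homogeneous of degree one. Each is a sum of products of a polynomial of
degree less than $K$ with a function of just one of $s$, $t$, and $s+t$, so each
satisfies \eqref{eq:pde}. They are linearly independent. Indeed,
Lemma~\ref{lemma:logs} in two variables excludes the last four from any linear
relation. At $s=1$, the others are distinguished by their orders of poles at
$t=0$ and $t=-1$, and then by their degrees. Their number is
$2+3(K-2)+4=3K$, so they form a basis.

Setting $(s,t)=(1-\alpha,\alpha)$, we conclude that, after a change on a null
set,
\[
r_i(\alpha)=R(\alpha)+U_0(\alpha)\log(1-\alpha)+U_1(\alpha)\log\alpha,
\]
where $U_0$ and $U_1$ are affine, and $R$ is rational with no pole in $(0,1)$.

{\em Step 3: the weights.} By continuity, $0\le r_i\le Mh$ holds on all of
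$(0,1)$. So $r_i(\alpha)\to0$ as $\alpha\to0$. It follows in turn that $R$ has
no pole at 0, that $U_1(0)=0$, and that $R(0)=0$. Write
$U_1(\alpha)=-w_{i1}\alpha$. Then
\[
r_i(\alpha)=w_{i1}\,\alpha\log(1/\alpha)+O(\alpha)\qquad(\alpha\to0),
\]
and $r_i\ge0$ forces $w_{i1}\ge0$. The same argument at $\alpha=1$ gives
$U_0(\alpha)=-w_{i0}(1-\alpha)$ with $w_{i0}\ge0$.

With these weights, each $G_i$ differs from the share $F_i$ of
\eqref{eq:share} by a rational function. By \eqref{eq:functional}, the left
side of \eqref{eq:defect} is then rational. Lemma~\ref{lemma:logs} gives
$\delta(B,a)=0$ for all $a\in B\subseteq A$, which is \eqref{eq:flow}.
\end{proof}

\section{Remarks}
\subsection{Simple Hashes Without Discarding}
The hashes in Theorem~\ref{thm:loss} are random tables, and we give no
efficient test for membership in $D$. Both can be avoided if a small
statistical error is acceptable. Take $D=\emptyset$. For each $i$, $l$, $k$, and
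$|v|$, let $g_i$ be an independently chosen random affine map over the binary
field, with output length \eqref{eq:length}. Its values are uniform and
pairwise independent, so the variance of $Y_z$ is at most $\Delta$. By
\eqref{eq:delta} and the Cauchy--Schwarz inequality, the expected total
variation distance from uniform on a good cell is at most
$\sqrt\Delta/(2\mu)=O(n^{-d-1})$.

The other cells have probability $O(n^{-d})$. Thus, for each die, the
distribution of the output given the hashes is within expected distance
$O(n^{-d})$ of one that is uniform given the length. The bound on the expected
length is unchanged, and the coins are now processed with no interaction.

\subsection{What a Coin May Know}
In Theorem~\ref{thm:main}, as in \cite{pae16}, a component acts on one roll at
a time, and the procedure for a coin receives only that coin's sequence. In
particular, it is not told $n$. The converse uses both restrictions. We make no
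claim about components that act on blocks of rolls, or about procedures that
are given the counts of the other coins.

\subsection{Exact Extraction Without Discarding}
If $\Phi$ contains a binarization tree, then Pae's theorem gives an exactly
unbiased and asymptotically optimal output with $D=\emptyset$, by ignoring the
other components. If $\Phi$ carries no fractional tree, then
Theorem~\ref{thm:main} rules this out. For the collections in between, such as
\eqref{eq:example}, we have shown that it suffices to discard inputs of
probability $O(n^{-d})$, for any fixed $d$. We do not know whether $D$ can be
empty.

\end{document}
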